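\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sort}{\mathrm{sort}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dgraph}{\textsc{$\Sigma Dev$-graph}}
\newcommand{\Tgraph}{\textsc{$\Sigma T$-graph}}

\title{Collective Unit Tasks with Imposed Precedences:\\
Factor 2 for Every Graph, an Approximation Scheme for Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters submit preferred orders of a set of unit tasks, and we look for a schedule of minimum total deviation (Spearman's footrule) or, equivalently, of minimum total tardiness. Durand and Pascual showed that sorting by median completion times is 2-approximate when there are no constraints, and that the problem is strongly NP-hard when chains of precedence constraints are imposed. We obtain the factor 2 in polynomial time under arbitrary precedence constraints, release dates and deadlines. Without release dates and deadlines, we obtain the factor $1+\varepsilon$, for every fixed $\varepsilon>0$, on chains, two-dimensional orders, interval orders, orders of bounded width and graphs of bounded treewidth. For general graphs, assuming the Small Set Expansion Hypothesis, every constant factor below 2 is NP-hard to achieve, even with one voter.
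\end{abstract}

In the collective schedules problem~\cite{PRS}, $v$ voters share $n$ tasks that have to be executed one after the other, such as the items on the agenda of a committee. Every voter submits a preferred schedule, and a single schedule has to be chosen. We consider tasks of unit length, so a schedule is a ranking. It is evaluated by its total deviation: the sum, over all voters and tasks, of the distance between the actual and the requested completion time.

\medskip
\noindent{\bf Imposed constraints.}
If every order is allowed, this is an assignment problem~\cite{DKNS}. Often, however, some tasks must precede others, or must be executed within given dates, and the voters may be unaware of this. Durand and Pascual~\cite{DP} prove two results that are our starting point. First, without constraints, the Earliest Median Date (EMD) rule, which sorts the tasks by median completion time, is 2-approximate (their Proposition~1). Second, with an imposed precedence graph, minimizing the total tardiness (\Tgraph) or the total deviation (\Dgraph) is strongly NP-hard, already for disjoint chains (their Proposition~12 and Corollary~3). The first result gives no guarantee for these hard problems, because EMD may violate the constraints. They leave the design of approximation algorithms for them as a research direction. We extend the factor 2 to this setting, and determine several cases in which it can be lowered.

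\medskip
\noindent{\bf Related work.}
The factor 2 for median rank aggregation under the footrule goes back to Fagin et al.~\cite{FKMSV}. The closest work with precedence constraints is due to Brandenburg, Glei{\ss}ner and Hofmeier~\cite{BGH}. They study the footrule distance from one ranking to the nearest linear extension of a partial order, which is \Dgraph{} with one voter. They show that it is NP-hard, polynomial for interval orders, and 4-approximable in general. We know of no better earlier ratio for general orders, even with one voter.

Other constrained or extended models have been considered. Pairwise constraints under the Kendall tau distance are studied in~\cite{vZW,PH}, fairness constraints under the footrule in~\cite{CMSY}, and tasks of different lengths in~\cite{PRS,Dur}.

Our proofs use several classical ideas. Quantiles of a time-indexed linear program are the $\alpha$-points of scheduling theory~\cite{HSSW,PSW}. The comparison of minimizers by lattice operations follows Topkis~\cite{Top}. Dynamic programming over a randomly shifted hierarchy of grids comes from Arora~\cite{Aro}, and Levey and Rothvoss~\cite{LR} attach precedence-constrained tasks to the levels of a hierarchy of time intervals. Our lower bound is a reduction from the biclique gap problem of Manurangsi~\cite{Man}.

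\medskip
\noindent{\bf Results and map of the paper.}
All our algorithms are deterministic, and the number of voters is part of the input.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and explains how to turn a vector of target dates into a schedule.
\item Section~\ref{sec:two} extends EMD to an arbitrary precedence graph. It then gives a 2-approximation when release dates and deadlines are imposed as well (Proposition~\ref{prop:two}).
\item Section~\ref{sec:ptas} contains the main technical result. In the absence of time constraints, there is a polynomial time approximation scheme (PTAS) for chains and for several other classes of graphs (Corollary~\ref{cor:ptas}). For chains, the hardness result of~\cite{DP} excludes a fully polynomial scheme unless P${}={}$NP.
\item Section~\ref{sec:hard} shows that, under the Small Set Expansion Hypothesis, the factor $2-\varepsilon$ is NP-hard for general graphs (Proposition~\ref{prop:hard}).
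\item Section~\ref{sec:conclusion} lists some open questions.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}

\noindent{\bf Schedules and constraints.}
The set of tasks is $J=[n]=\{1,\dots,n\}$. A schedule $S$ is a permutation of $J$, and $C(S)=(C_j(S))_{j\in J}$ is its vector of completion times. The profile $P$ consists of $v$ arbitrary schedules $\mathcal V_1,\dots,\mathcal V_v$.

A precedence graph is an acyclic directed graph $G$ on $J$. We write $a\prec b$ if $a\ne b$ and $G$ has a path from $a$ to $b$, and $a\preceq b$ if $a\prec b$ or $a=b$. A schedule is \emph{feasible} if $C_a(S)<C_b(S)$ whenever $a\prec b$. In Section~\ref{sec:time}, and only there, feasibility also includes time constraints.

\medskip
\noindent{\bf Criteria.}
Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The total deviation and the total tardiness are
\[
Dev(S,P)=\sum_{i=1}^v\|C(S)-C(\mathcal V_i)\|,\qquad
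T(S,P)=\sum_{i=1}^v\sum_{j\in J}\max\bigl(0,C_j(S)-C_j(\mathcal V_i)\bigr).
\]
The coordinates of $C(S)-C(\mathcal V_i)$ sum to zero, so $Dev(S,P)=2T(S,P)$, as noted in~\cite{PRS}. The same identity holds for the total earliness. Every ratio proved below therefore applies to all three criteria.

For $t\in\mathbb R$ and $y\in\mathbb R^J$, let
\[
f_j(t)=\frac1v\sum_{i=1}^v|t-C_j(\mathcal V_i)|,\qquad f(y)=\sum_{j\in J}f_j(y_j).
\]
Then $|f(y)-f(y')|\le\|y-y'\|$. We abbreviate $f(C(S))=Dev(S,P)/v$ to $f(S)$, and denote its minimum over feasible schedules by $\OPT$.

\subsection{From target dates to schedules}

A vector $y\in\mathbb R^J$ is \emph{monotone} if $y_a\le y_b$ whenever $a\prec b$. Several tasks may have the same date in such a vector. Fix a linear extension of $\prec$, and let $\sort(y)$ be the schedule that orders the tasks by nondecreasing $y_j$, breaking ties by this extension. If $y$ is monotone, then $\sort(y)$ is feasible. Define
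\[
\Delta(y)=\min_S\|C(S)-y\|,\qquad \Phi(y)=f(y)+\Delta(y),
\]
where the minimum is over all schedules, feasible or not. We will use the exchange inequality
\begin{equation}\label{eq:exchange}
|s-p|+|s'-p'|\le|s'-p|+|s-p'|\qquad(s\le s',\ p\le p'),
\end{equation}
which follows from the convexity of the absolute value.

\begin{lemma}\label{lem:sort}
For all $y,y'\in\mathbb R^J$:
\begin{enumerate}
\item[(i)] $f(\sort(y))\le\Phi(y)$;
\item[(ii)] $\Delta(y)\le f(y)$;
\item[(iii)] $|\Phi(y)-\Phi(y')|\le2\|y-y'\|$;
\item[(iv)] if $y\in[n]^J$, then $\Delta(y)=\sum_{t=1}^n\bigl|\#\{j:y_j\le t\}-t\bigr|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:exchange}, $\sort(y)$ attains the minimum that defines $\Delta(y)$. Both $f$ and $\Delta$ are 1-Lipschitz, which gives (i) and (iii). For (ii), average $\Delta(y)\le\|C(\mathcal V_i)-y\|$ over the voters. For (iv), let $y_{(1)}\le\dots\le y_{(n)}$ be the coordinates of $y$. Then
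\[
\Delta(y)=\sum_{p=1}^n|y_{(p)}-p|=\sum_{t=1}^n\sum_{p=1}^n\bigl|\mathbf 1[y_{(p)}\le t]-\mathbf 1[p\le t]\bigr|.
\]
The inner sum is the size of the symmetric difference of two initial segments of $[n]$, whose lengths are $\#\{j:y_j\le t\}$ and $t$.
\end{proof}

\section{Extending the EMD guarantee to imposed constraints}\label{sec:two}

\subsection{Precedence constraints}

A vector of median completion times is a minimizer of $f$. This suggests the \emph{constrained EMD rule}: minimize $f$ over monotone vectors, which is a linear program, and sort a minimizer. The argument of~\cite{FKMSV} carries over.

\begin{prop}\label{prop:emd}
The constrained EMD rule is 2-approximate for \Dgraph{} on every precedence graph.
\end{prop}

\begin{proof}
Let $y$ be the minimizer. Feasible schedules have monotone vectors of completion times, so $f(y)\le\OPT$. The schedule $\sort(y)$ is feasible, and Lemma~\ref{lem:sort} gives $f(\sort(y))\le f(y)+\Delta(y)\le2f(y)$.
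\end{proof}

\subsection{Precedence and time constraints}\label{sec:time}

Each task $j$ now also has an integer release date $r_j$ and an integer deadline $d_j$. A feasible schedule must satisfy $r_j<C_j(S)\le d_j$. The previous proof breaks down: sorting may violate these constraints, and so may the schedules of the voters, which were used to bound $\Delta$.

\begin{prop}\label{prop:two}
There is a polynomial time algorithm which, given any profile, precedence graph, release dates and deadlines, either correctly reports that no schedule is feasible, or returns a feasible schedule $S$ with $f(S)\le2\,\OPT$.
\end{prop}

Replace $r_j$ by $\max_{a\preceq j}r_a$ and $d_j$ by $\min_{b\succeq j}d_b$. This standard step does not change the feasible schedules, and it makes $r$ and $d$ monotone. We need two lemmas.

\begin{lemma}\label{lem:swap}
Let $y$ be monotone, and let $S_0$ satisfy the time constraints. One can compute in polynomial time a feasible schedule $S$ with $\|C(S)-y\|\le\|C(S_0)-y\|$.
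\end{lemma}

\begin{proof}
Start from $S_0$. While there are tasks $a\prec b$ with $C_b<C_a$, swap them. Before the swap we have $r_a\le r_b<C_b<C_a\le d_a\le d_b$, so the time constraints still hold after it. By~\eqref{eq:exchange}, the distance to $y$ does not increase. Swapping an inverted pair strictly decreases the number of inversions with respect to our fixed linear extension. Hence there are at most $\binom n2$ swaps.
\end{proof}

For a random variable $\xi$ with values in $[n]$, let $q(\alpha)=\min\{t:\Pr(\xi\le t)\ge\alpha\}$. The \emph{interquartile mean} of $\xi$ is $2\int_{1/4}^{3/4}q(\alpha)\,d\alpha$.

\begin{lemma}\label{lem:iqm}
If $\mu$ is the interquartile mean of $\xi$, then for every integer $c$,
\[
|\mu-c|+\Ex|\xi-\mu|\le2\,\Ex|\xi-c|.
\]
\end{lemma}

\begin{proof}
Let $\zeta=q(\alpha)$, where $\alpha$ is uniform on $[1/4,3/4]$ and independent of $\xi$. Since $\Ex\zeta=\mu$, by Jensen's inequality it suffices to prove
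\begin{equation}\label{eq:iqm}
\Ex|\zeta-c|+\Ex|\xi-\zeta|\le2\,\Ex|\xi-c|.
\end{equation}
The distance between two integers is the number of points $t+\frac12$, $t\in\mathbb Z$, that separate them. We compare the contributions of one such point to the two sides of~\eqref{eq:iqm}.

Let $g(p)=\min(1,\max(0,2p-\frac12))$. Then $\Pr(\zeta\le t)=g(\Pr(\xi\le t))$ and $g(1-p)=1-g(p)$. So if $t+\frac12$ separates $\xi$ from $c$ with probability $p$, it separates $\zeta$ from $c$ with probability $g(p)$. Its contribution to the right side is $2p$, and its contribution to the left side is
\[
g(p)+p(1-g(p))+(1-p)g(p)=p+2g(p)(1-p).
\]
If $p\le1/4$, then $g(p)=0$. Otherwise $2g(p)(1-p)\le(4p-1)(1-p)=p-(2p-1)^2\le p$. In both cases the left contribution is at most $2p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Minimize $\sum_{j,t}f_j(t)x_{jt}$ over the doubly stochastic $n\times n$ matrices $x$ such that
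\begin{equation}\label{eq:lp}
x_{jt}=0\quad(t\notin(r_j,d_j]),\qquad
\sum_{s\le t}x_{as}\ge\sum_{s\le t}x_{bs}\quad(a\prec b,\ t\in[n]).
\end{equation}
The permutation matrix of a feasible schedule is a solution of this linear program. If there is no solution, we therefore report infeasibility.

Otherwise let $x$ be optimal. Let $\xi_j$ take the value $t$ with probability $x_{jt}$, and let $\mu_j$ be its interquartile mean. If $a\prec b$, each quantile of $\xi_a$ is at most the corresponding quantile of $\xi_b$. Thus $\mu$ is monotone.

By solving an assignment problem, find a schedule $S_0$ that is closest to $\mu$ among those satisfying the time constraints. By the Birkhoff--von Neumann theorem, $x$ is a convex combination of permutation matrices, and all of them satisfy the time constraints. Hence $S_0$ exists and $\|C(S_0)-\mu\|\le\sum_j\Ex|\xi_j-\mu_j|$. Lemma~\ref{lem:swap} turns $S_0$ into a feasible schedule $S$ with
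\[
f(S)\le f(\mu)+\|C(S)-\mu\|
\le\sum_j\bigl(f_j(\mu_j)+\Ex|\xi_j-\mu_j|\bigr)
\le2\sum_j\Ex f_j(\xi_j)\le2\,\OPT.
\]
The third inequality is Lemma~\ref{lem:iqm} with $c=C_j(\mathcal V_i)$, averaged over $i$.
\end{proof}

The lower bounds used in this section cannot certify a ratio below 2, even for a graph with a single arc.

\begin{example}\label{ex:gap}
Take one voter with preferred order $1,\dots,n$, the arc $n\to1$, and no time constraints. For each $t<n$, the first $t$ tasks of a feasible schedule cannot be $\{1,\dots,t\}$, so at least two tasks cross the date $t+\frac12$. Thus $\OPT\ge2(n-1)$. Now average the matrix of the voter's schedule with the matrix obtained by exchanging tasks $1$ and $n$. The result satisfies~\eqref{eq:lp} and costs $n-1$. The monotone vector $(1,2,\dots,n-1,1)$ also costs $n-1$.
\end{example}

\section{An approximation scheme}\label{sec:ptas}

From now on there are no time constraints. The scheme depends on the structure of $G$ only through the following subproblem.

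\begin{definition}
An instance of the \emph{grouping problem} consists of a precedence graph, a set $X\subseteq J$, nonnegative integers $n_1,\dots,n_m$, and costs $c_j(q)\in\mathbb Q\cup\{\infty\}$ for $j\in X$ and $q\in[m]$. We look for a map $\varphi:X\to[m]$ that minimizes $\sum_{j\in X}c_j(\varphi(j))$, subject to $|\varphi^{-1}(q)|=n_q$ for all $q$ and $\varphi(a)\le\varphi(b)$ for all $a\prec b$ in $X$. A class of graphs is \emph{groupable} if, for every constant $M$, the instances with a graph in this class and with $m\le M$ can be solved in polynomial time.
\end{definition}

\begin{prop}\label{prop:ptas}
On every groupable class, and for every fixed $\varepsilon>0$, \Dgraph{} has a polynomial time $(1+\varepsilon)$-approximation.
\end{prop}

By Lemma~\ref{lem:sort}(i), it is enough to find a monotone vector $y$ with $\Phi(y)\le(1+\varepsilon)\OPT$. We first confine each task to a window, in such a way that the widths of the windows sum to $O(\OPT/\varepsilon)$. Moving every task by a small fraction of its width then costs little. This allows us to split the tasks into groups that each use a constant number of dates, to ignore all precedences between different groups, and to restore them at the end.

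\subsection{Confining the tasks to windows}

\begin{lemma}\label{lem:windows}
For a rational $\eta\in(0,1)$, one can compute in polynomial time monotone vectors $L,R\in[n]^J$ with $L\le R$ such that:
\begin{enumerate}
\item[(i)] some monotone integer vector $z$ with $L\le z\le R$ satisfies $\Phi(z)\le(1+\eta)\OPT$;
\item[(ii)] $\sum_j(R_j-L_j)\le2\,\OPT/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=1-\eta$, and let $\mathcal P$ be the polytope of monotone vectors in $[1,n]^J$. By linear programming, find
\[
L\in\arg\min_{y\in\mathcal P}\Bigl(f(y)+\theta\sum_jy_j\Bigr),\qquad
R\in\arg\min_{y\in\mathcal P}\Bigl(f(y)-\theta\sum_jy_j\Bigr).
\]
We can take them integral. Indeed, if $y$ is optimal and $u$ is uniform on $[0,1)$, the vector $(\lfloor y_j+u\rfloor)_j$ lies in $\mathcal P$. Its expected objective value equals that of $y$, because each $f_j$ is affine between consecutive integers. This vector takes at most $n+1$ values, and we keep the best one.

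The polytope $\mathcal P$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$, and
\begin{equation}\label{eq:modular}
f(y\wedge y')+f(y\vee y')=f(y)+f(y').
\end{equation}
Let $y\in\mathcal P$. Comparing the minimizer $L$ with $y\wedge L$, and the minimizer $R$ with $y\vee R$, we get
\begin{align}
f(y\vee L)-f(y)&=f(L)-f(y\wedge L)\le-\theta\|(y\vee L)-y\|,\label{eq:up}\\
f(y\wedge R)-f(y)&=f(R)-f(y\vee R)\le-\theta\|(y\wedge R)-y\|.\label{eq:down}
\end{align}
Add~\eqref{eq:up} for $y=R$ to~\eqref{eq:down} for $y=L$. By~\eqref{eq:modular} the left sides sum to zero. So $R\vee L=R$, that is, $L\le R$.

Let $C^*$ be the vector of completion times of an optimal schedule, and let $z=(C^*\vee L)\wedge R$. This vector is integral and monotone, and $L\le z\le R$. Apply~\eqref{eq:up} to $C^*$ and~\eqref{eq:down} to $C^*\vee L$. With the triangle inequality, this gives
\[
f(z)+\theta\Delta(z)\le f(z)+\theta\|z-C^*\|\le\OPT.
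\]
In particular $\Delta(z)\le f(z)\le\OPT$. Therefore $\Phi(z)=f(z)+\theta\Delta(z)+\eta\Delta(z)\le(1+\eta)\OPT$, which is (i).

For (ii), let $D=n(n+1)/2-\sum_jL_j$. The completion times of every schedule sum to $n(n+1)/2$. Applied to the voters, this gives $D\le f(L)$. Comparing the minimizer $L$ with $C^*$ gives $f(L)\le\OPT+\theta D$. Hence $D\le\OPT/\eta$. Symmetrically, $\sum_jR_j-n(n+1)/2\le\OPT/\eta$. Adding the two bounds proves (ii).
\end{proof}

We call $I_j=\{L_j,\dots,R_j\}$ the \emph{window} of task $j$, and $w_j=R_j-L_j$ its \emph{width}. Let $W=\sum_jw_j$.

\subsection{Breaking down the precedence graph}

Fix an integer $k\ge2$, and put $M=k^k$. For $\beta\in[k]$, define
\[
\lambda_0=1,\qquad\lambda_h=k^{\beta+(h-1)k}\quad(h\ge1).
\]
Each ratio $\lambda_{h+1}/\lambda_h$ is an integer between $k$ and $M$. Let $H$ be the least index with $\lambda_H\ge k^2n$, so that $\lambda_H<Mk^2n$. For a shift $\tau\in\{0,\dots,\lambda_H-1\}$, define the grids
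\[
\Gamma_h=\tau+\lambda_h\mathbb Z\quad(0\le h\le H),\qquad\Gamma_{H+1}=\emptyset.
\]
Thus $\mathbb Z=\Gamma_0\supseteq\Gamma_1\supseteq\cdots$. The \emph{level} $\ell(j)$ of task $j$ is the largest $h$ such that $I_j$ meets $\Gamma_h$.

\begin{definition}
A vector $y$ is \emph{admissible} if $y_j\in I_j\cap\Gamma_{\ell(j)}$ for every $j$, and $y_a\le y_b$ whenever $a\prec b$ and $\ell(a)=\ell(b)$.
\end{definition}

An admissible vector may violate precedences between different levels. To control these violations, call a task $j$ \emph{regular} if $w_j=0$, or if both of the following hold:
\begin{enumerate}
\item[(R1)] no $h\in[H]$ satisfies $w_j/k<\lambda_h<k^2w_j$;
\item[(R2)] $[L_j-kw_j,R_j]$ is disjoint from $\Gamma_h$ for every $h\in[H]$ with $\lambda_h\ge k^2w_j$.
\end{enumerate}

\begin{lemma}\label{lem:shift}
For fixed $k$, one can find in polynomial time a pair $(\beta,\tau)$ for which the irregular tasks have total width at most $5W/k$.
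\end{lemma}

\begin{proof}
Choose $\beta$ uniformly, and then $\tau$ uniformly. Consider a task with $w_j\ge1$. The open interval $(w_j/k,k^2w_j)$ contains at most three powers of $k$. Each of them occurs among $\lambda_1,\lambda_2,\dots$ for at most one value of $\beta$. So (R1) fails with probability at most $3/k$.

Given $\beta$, it suffices to check (R2) for the least $h$ with $\lambda_h\ge k^2w_j$. Since $\lambda_h$ divides $\lambda_H$, a given integer lies in $\Gamma_h$ with probability $1/\lambda_h$. The interval in (R2) contains $(k+1)w_j+1\le2kw_j$ integers. So (R2) fails with probability at most $2/k$.

The expected total width of the irregular tasks is thus at most $5W/k$. There are at most $Mk^3n$ pairs $(\beta,\tau)$, and we try them all.
\end{proof}

Fix such a pair for the rest of the proof.

\begin{lemma}\label{lem:regular}
Let $j$ be regular with $w_j\ge1$. Then $\ell(j)=0$ or $\lambda_{\ell(j)}\le w_j/k$. Moreover, every task $a$ with $I_a\subseteq[L_j-kw_j,R_j]$ and $w_a\ge w_j/k$ has the same level as $j$.
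\end{lemma}

\begin{proof}
Let $h+1\in[H]$ be the least index with $\lambda_{h+1}\ge k^2w_j$. By (R1), either $h=0$ or $\lambda_h\le w_j/k$. In both cases, the window of a task $a$ as in the statement meets $\Gamma_h$. By (R2), this window does not meet $\Gamma_{h+1}$. Hence $\ell(a)=h$. This applies in particular to $a=j$.
\end{proof}

The next two lemmas allow us to pass from monotone vectors to admissible ones, and back.

\begin{lemma}\label{lem:round}
Let $z$ be as in Lemma~\ref{lem:windows}. Some admissible vector $y$ satisfies $\|y-z\|\le6W/k$.
\end{lemma}

\begin{proof}
Write $\lfloor\cdot\rfloor_h$ and $\lceil\cdot\rceil_h$ for rounding down and up to $\Gamma_h$. For a task $j$ of level $h$, set
\[
y_j=\max\bigl(\lfloor z_j\rfloor_h,\lceil L_j\rceil_h\bigr).
\]
Since $I_j$ meets $\Gamma_h$, we have $y_j\in I_j\cap\Gamma_h$. Since $z$ and $L$ are monotone, $y$ is admissible.

We always have $|y_j-z_j|\le w_j$ and $|y_j-z_j|\le\lambda_{\ell(j)}-1$. By Lemma~\ref{lem:regular}, a regular task therefore contributes at most $w_j/k$ to $\|y-z\|$. The irregular tasks contribute at most $5W/k$ in total.
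\end{proof}

\begin{lemma}\label{lem:repair}
Given an admissible vector $y$, one can compute in polynomial time a monotone vector $y'$ with $\|y'-y\|\le6W/k$.
\end{lemma}

\begin{proof}
Shrink the windows by setting $L'_j=L_j+w_j/k$ and $R'_j=R_j-w_j/k$. We have $L'\le R'$ because $k\ge2$. Both vectors are convex combinations of $L$ and $R$, so they are monotone. Define
\[
u_j=\min\bigl(R'_j,\max(L'_j,y_j)\bigr),\qquad y'_j=\max_{a\preceq j}u_a.
\]
The vector $y'$ is monotone, and $|u_j-y_j|\le w_j/k$. For $a\preceq j$ we have $u_a\le R_a\le R_j$. Thus $L_j\le y'_j\le R_j$, and $|y'_j-y_j|\le w_j$ for every task.

We claim that $y'_j=u_j$ if $j$ is regular. Let $a\prec j$. We show that $u_a\le u_j$ by distinguishing four cases.
\begin{enumerate}
\item If $R_a\le L_j$, then $u_a\le R_a\le L_j\le u_j$. This covers the case $w_j=0$.
\item If $w_a\ge kw_j$, then $u_a\le R_a-w_a/k\le R_j-w_j=L_j\le u_j$.
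\item If $w_a\le w_j/k$, then $u_a\le L_a+w_a\le L_j+w_j/k\le u_j$.
\item Otherwise $w_j\ge1$, $w_a>w_j/k$, $L_a=R_a-w_a>L_j-kw_j$ and $R_a\le R_j$. By Lemma~\ref{lem:regular}, $a$ and $j$ have the same level, so $y_a\le y_j$. Since $L'$ and $R'$ are monotone, $u_a\le u_j$.
\end{enumerate}
This proves the claim. The regular tasks thus contribute at most $W/k$ to $\|y'-y\|$, and the other tasks at most $5W/k$.
\end{proof}

\subsection{Getting an optimal admissible vector}

Tasks of different levels still interact through the term $\Delta$. By Lemma~\ref{lem:sort}(iv), this interaction involves only numbers of tasks, which makes dynamic programming possible.

\begin{lemma}\label{lem:dp}
On a groupable class, and for fixed $k$, an admissible vector minimizing $\Phi$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
For $0\le h\le H$, an \emph{$h$-cell} is a maximal nonempty set of consecutive integers in $[n]\setminus\Gamma_{h+1}$. Cells with different indices $h$ are regarded as distinct. The only $H$-cell is $[n]$.

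Let $Q$ be an $h$-cell, and let $p_1<\dots<p_m$ be the points of $Q\cap\Gamma_h$. We have $m\le M$: if $h<H$, then $Q$ lies between two consecutive points of $\Gamma_{h+1}$, and if $h=H$, then $m\le1$. Removing $p_1,\dots,p_m$ from $Q$ leaves pieces $Q_0,\dots,Q_m$, from left to right. Each piece is empty or is an $(h-1)$-cell. If $h=0$, all of them are empty.

Let $J(Q)=\{j:I_j\subseteq Q\}$, and let $X(Q)$ be the set of tasks of level $h$ in $J(Q)$. Then $J(Q)$ is the disjoint union of $X(Q),J(Q_0),\dots,J(Q_m)$, and the sets $X(Q)$, over all cells, partition $J$. We make two observations about vectors satisfying $y_j\in I_j\cap\Gamma_{\ell(j)}$ for all $j$.
\begin{itemize}
\item We have $y_j\in Q$ if and only if $j\in J(Q)$. Indeed, if $y_j\in Q$, then $y_j\notin\Gamma_{h+1}$, so $\ell(j)\le h$. The window $I_j$ then avoids $\Gamma_{h+1}$ and is contained in $Q$. The converse is immediate.
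\item Suppose that $a\prec b$ both have level $h$, and that their windows lie in different $h$-cells. Since $L_a\le L_b$, the cell of $a$ comes first, and $y_a<y_b$ holds automatically.
\end{itemize}
By the second observation, admissibility is a separate condition on each set $X(Q)$.

For $0\le s\le n-|J(Q)|$, let $F(Q,s)$ be the minimum, over admissible choices of dates for the tasks of $J(Q)$, of
\[
\sum_{j\in J(Q)}f_j(y_j)+\sum_{t\in Q}\bigl|s+\#\{j\in J(Q):y_j\le t\}-t\bigr|.
\]
Here $s$ stands for the number of tasks placed before $Q$. Set $F(\emptyset,s)=0$. By Lemma~\ref{lem:sort}(iv), the value we seek is $F([n],0)$ for the $H$-cell.

Let $\nu=(n_1,\dots,n_m)$ be a vector of nonnegative integers with sum $|X(Q)|$. Let $\gamma(Q,\nu)$ be the value of the grouping problem on $X(Q)$ with these sizes, where $c_j(q)=f_j(p_q)$ if $p_q\in I_j$, and $c_j(q)=\infty$ otherwise. If $m=0$, then $X(Q)$ is empty and this value is $0$. Put
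\[
s_0=s,\qquad s_q=s_{q-1}+|J(Q_{q-1})|+n_q\quad(1\le q\le m).
\]
Suppose that $n_q$ tasks of $X(Q)$ are placed at $p_q$, for each $q$. By the first observation, exactly $s_q-s$ tasks of $J(Q)$ are then placed at or before $p_q$, whatever the other choices are. Given $\nu$, the choices for $X(Q),J(Q_0),\dots,J(Q_m)$ can therefore be optimized independently:
\[
F(Q,s)=\min_\nu\Bigl(\gamma(Q,\nu)+\sum_{q=1}^m|s_q-p_q|+\sum_{q=0}^mF(Q_q,s_q)\Bigr).
\]
There are at most $n(H+1)$ cells, $n+1$ values of $s$, and $(n+1)^M$ vectors $\nu$ per cell. Since the class is groupable, the table and a minimizer are computed in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ptas}]
We may assume that $\varepsilon\le1$ is rational. Take $\eta=\varepsilon/2$ and $k=\lceil192/\varepsilon^2\rceil$. Compute the windows (Lemma~\ref{lem:windows}), the grids (Lemma~\ref{lem:shift}), an optimal admissible vector $y$ (Lemma~\ref{lem:dp}) and the corresponding monotone vector $y'$ (Lemma~\ref{lem:repair}). Return the feasible schedule $S=\sort(y')$.

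Lemmas~\ref{lem:round} and~\ref{lem:sort}(iii) give $\Phi(y)\le\Phi(z)+12W/k$. Likewise, $\Phi(y')\le\Phi(y)+12W/k$. Hence
\[
f(S)\le\Phi(y')\le\Phi(z)+\frac{24W}{k}
\le\Bigl(1+\eta+\frac{48}{\eta k}\Bigr)\OPT\le(1+\varepsilon)\OPT.\qedhere
\]
\end{proof}

\subsection{Groupable precedence graphs}

An order is \emph{two-dimensional} if it is the intersection of two linear orders. Disjoint chains have this property: concatenate the chains in some sequence, and then in the opposite sequence. So do all series-parallel orders~\cite{VTL}. In an \emph{interval order}, the tasks correspond to real intervals, and $a\prec b$ means that the interval of $a$ ends before that of $b$ starts. For both classes, a representation can be computed in polynomial time (see~\cite{Gol}). The \emph{width} of an order is the largest size of an antichain.

\begin{prop}\label{prop:classes}
For every constant $c$, the precedence graphs with any one of the following properties form a groupable class:
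\begin{enumerate}
\item[(a)] $\prec$ is two-dimensional;
\item[(b)] $\prec$ is an interval order;
\item[(c)] $\prec$ has width at most $c$;
\item[(d)] the undirected graph underlying $G$ has treewidth at most $c$.
\end{enumerate}
\end{prop}

\begin{proof}
We treat (a)--(c) together. Given a linear extension $j_1,\dots,j_n$ and a set $Y\subseteq\{j_1,\dots,j_p\}$, let
\[
U_p(Y)=\{j_r:r>p\text{ and }a\prec j_r\text{ for some }a\in Y\}.
\]
Suppose that, for each $p$, this set takes at most $\kappa$ values as $Y$ varies. Scan the tasks in the order of the extension, giving a label in $[m]$ to those in $X$. After step $p$, let $Y_q$ be the set of tasks with label $q$. The state is the list of pairs $(|Y_q|,U_p(Y_q))$ for $q\in[m]$.

If $j_{p+1}\in X$, it may receive label $q$ exactly when it belongs to no $U_p(Y_{q'})$ with $q'>q$. To obtain the next state, delete $j_{p+1}$ from all the sets. If it receives label $q$, also increase the $q$-th count and add to the $q$-th set all tasks $b$ with $j_{p+1}\prec b$. Keeping a cheapest labeling for each reachable state solves the grouping problem, with at most $((n+1)\kappa)^m$ states per step. It remains to bound $\kappa$.
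\begin{itemize}
\item In case (a), scan along the first linear order. Then $U_p(Y)$ depends only on the earliest element of $Y$ in the second order, so $\kappa\le n+1$.
\item In case (b), scan by left endpoints. Then $U_p(Y)$ depends only on the smallest right endpoint in $Y$, so $\kappa\le n+1$.
\item In case (c), use any linear extension. Then $U_p(Y)$ depends only on the minimal elements of $Y$, so $\kappa\le(n+1)^c$.
\end{itemize}

In case (d), any order-preserving map $\varphi:X\to[m]$ extends to an order-preserving map on $J$, by $j\mapsto\max(\{1\}\cup\{\varphi(a):a\in X,\ a\preceq j\})$. We may therefore label all of $J$, enforce the inequalities only on the arcs of $G$, and count costs and sizes only on $X$.

Compute a nice tree decomposition of bounded width~\cite{Bod}. At each node, a state gives the labels of the tasks in the bag and, for each label, the number of already forgotten tasks of $X$ that carry it. Discard the states that violate an arc inside the bag. When a task of $X$ is forgotten, add its cost and update the counts. At a join node, combine states with the same bag labels by adding costs and counts. Every arc lies in some bag and every task is forgotten once, so this computes the optimum. Each node has at most $m^{c+1}(n+1)^m$ states.
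\end{proof}

\begin{corol}\label{cor:ptas}
Without time constraints, \Dgraph{} and \Tgraph{} have a PTAS on each class of Proposition~\ref{prop:classes}. This includes chains, series-parallel orders and arbitrarily oriented forests.
\end{corol}

The total deviation is an integer no larger than $vn^2$. A fully polynomial scheme would therefore solve the problem exactly in polynomial time, which is NP-hard for chains~\cite{DP}.

\section{A lower bound for general precedence graphs}\label{sec:hard}

The Small Set Expansion Hypothesis (SSEH)~\cite{RS} is the following conjecture. For every $\rho>0$ there is $\sigma>0$ such that, given a regular weighted graph, it is NP-hard to tell whether some set containing a fraction $\sigma$ of the vertices has edge expansion at most $\rho$, or all such sets have edge expansion at least $1-\rho$.

\begin{prop}\label{prop:hard}
Assume SSEH. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate \Dgraph{} or \Tgraph{} within $2-\varepsilon$. This holds with one voter and a precedence graph that has no directed path of two arcs.
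\end{prop}

Consider a bipartite graph with sides $A$ and $B$, each of size $N$. Let $\omega$ be the largest $t$ such that it contains the complete bipartite graph $K_{t,t}$. Manurangsi~\cite[Lemma~9]{Man} proves that, assuming SSEH, for every $\delta>0$ it is NP-hard to distinguish $\omega\ge(1/2-\delta)N$ from $\omega<\delta N$.

From such a graph and an integer $K$, we build an instance that generalizes Example~\ref{ex:gap}.
\begin{itemize}
\item The tasks are the vertices of $A\cup B$, together with a set $Z$ of $K$ further tasks.
\item The only voter schedules $A$, then $Z$, then $B$, each set in some fixed order.
\item For $a\in A$ and $b\in B$, there is an arc $b\to a$ exactly when $a$ and $b$ are not adjacent. There are no other arcs.
\end{itemize}

\begin{lemma}\label{lem:reduction}
This instance satisfies $2K(N-\omega)\le\OPT\le2K(N-\omega)+4N^2$.
\end{lemma}

\begin{proof}
Let $S$ be feasible. Let $S_t$ and $V_t$ be the sets of the first $t$ tasks in $S$ and in the voter's schedule, and let $e_t=|S_t\setminus V_t|=|V_t\setminus S_t|$. The deviation of a task is the number of dates $t$ at which it belongs to exactly one of these sets. Hence $f(S)=2\sum_te_t$.

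For $N\le t\le N+K$, the set $V_t$ contains $A$ and is disjoint from $B$. So $A\cap S_t$ and $B\setminus S_t$ each have at least $N-e_t$ elements. In $S$, every task of the first set precedes every task of the second. By feasibility, all these pairs are adjacent. Thus $e_t\ge N-\omega$, which gives the lower bound.

Conversely, let $A_0\subseteq A$ and $B_0\subseteq B$ form a $K_{\omega,\omega}$. Schedule the blocks
\[
B\setminus B_0,\quad A_0,\quad Z,\quad B_0,\quad A\setminus A_0,
\]
keeping $Z$ in the voter's order. The tasks of $B\setminus B_0$ precede all of $A$, and every arc leaving $B_0$ ends in $A\setminus A_0$. So this schedule is feasible. The tasks of $Z$ have deviation zero, those of $A_0\cup B_0$ have deviation at most $N$, and the remaining $2(N-\omega)$ tasks have deviation at most $K+2N$. Summing gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
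Choose $\delta>0$ with $(2-\varepsilon)(1/2+2\delta)<1-\delta$, and let $K=\lceil2N/\delta\rceil$. The construction takes polynomial time, and $4N^2\le2KN\delta$. By Lemma~\ref{lem:reduction}, if $\omega\ge(1/2-\delta)N$, then $\OPT\le2KN(1/2+2\delta)$. If $\omega<\delta N$, then $\OPT\ge2KN(1-\delta)$. A $(2-\varepsilon)$-approximation distinguishes these two cases.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For unit tasks, the factor 2 that EMD achieves without constraints can be achieved under any precedence graph, release dates and deadlines. Assuming SSEH and P${}\ne{}$NP, no smaller constant is possible for general graphs. Without time constraints, chains and the other groupable classes admit a PTAS.

Three questions remain. Our scheme does not handle release dates and deadlines, because the distance to the nearest schedule that satisfies them is not given by the counting formula of Lemma~\ref{lem:sort}(iv). We do not know whether a PTAS exists for chains in that case. Next, the exponent in our running time is $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}$, so the scheme is not practical, and it would be useful to have an exponent independent of $\varepsilon$. Finally, our lower bound relies on SSEH. By Lemma~\ref{lem:reduction}, an unconditional proof of the same biclique gap would remove this assumption.

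\end{document}
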